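\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Proof}{\noindent{\bf Proof.} }
\def\QED{~\rule[-1pt]{5pt}{5pt}\par\medskip}

\begin{document}
\begin{frontmatter}

\title{Terminal ZNNs: A Worst-Case Perspective on Error Recurrence
Under Bounded, Rough and White Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An analog network for a time-variant problem has to be accurate by a known
instant. Sun, Li and Wang estimated the residual set and the settling time of
error recurrence systems with smoothed signum compensation and bounded
disturbances. This paper gives sharp results for the same systems and admits an
additional input that need not be bounded. The rectifying actions form a class of
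fixed-time laws that behave like $|e|^\gamma$ at the origin, $0<\gamma<1$, and
include the double-power and power-exponential ones. For nondecreasing actions,
the worst-case error and settling time are found exactly, over all inputs whose
integral has a given modulus of continuity. For the whole class, the error left at
the \emph{undisturbed} settling time is determined up to constant factors, when
the noise and the smoothing parameter $\varepsilon$ are small. Smoothing
contributes $\varepsilon^{1/(1+\gamma)}$, which corrects the order
$\varepsilon^{1/\gamma}$ stated earlier. The contribution of the noise changes
form at $\gamma=H/(1+H)$ for inputs with $H$-H\"older integral, and, in
probability, at $\gamma=1/3$ for white noise. In addition, the settling time
function of the double-power law with a linear term is given for all exponents
$0<\gamma_1<1<\gamma_2$, and is shown to be elementary exactly when
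$(1-\gamma_1)/(\gamma_2-\gamma_1)$ is rational.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Zeroing neural networks (ZNNs) solve a time-variant equation online by imposing a
stable dynamics on its residual \cite{zhang02}. Fractional powers in that dynamics
remove the residual in finite time \cite{li13}, and a power larger than one bounds
this time over all initial states \cite{polyakov12}. The related stability notions
are reviewed in \cite{bingol26}. Sun, Li and Wang \cite{slw} organized such
terminal ZNNs (TZNNs) as error recurrence systems (ERSs), in which a rectifying
action provides convergence and a compensation term counters the disturbance.

Much work has gone into the undisturbed settling time. Its least upper bound for
two powers is known in terms of special functions \cite{aldana19,hu22}. With a
linear term added, Theorem 2 of \cite{slw} gives an estimate, and Theorem 3 gives
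a closed form when the two exponents sum to two. Chen and Sun \cite{chen26}
recently obtained an elementary upper bound under a three-term Lyapunov
inequality.

Under disturbances, the usual analysis divides each gain into a part that bounds
the time and a part that bounds the residual set \cite{ba19}. This device is still
in use \cite{vu26}, and Lyapunov conditions for the corresponding input-to-state
property are given in \cite{lopez20}. The main robustness result of \cite{slw},
Theorem 7, is of this type. It concerns a smoothed signum compensation and
requires a pointwise bound on the disturbance. Such estimates do not tell what the
worst case is, or whether any time has to be given up at all. A pointwise bound
also excludes thermal noise and the differentiation of noisy data, both of which
occur in analog computing.

Some tools for unbounded inputs come from other fields. Constraining the integral
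of an input over every window is the idea of network calculus \cite{cruz91}, and
reading a trajectory backward from the instant of observation goes back to Loynes
\cite{loynes62}. Exponential drift estimates are standard for random systems
\cite{hajek82}. The scale $\sigma^{2/(1+\gamma)}$, at which white noise of
intensity $\sigma$ balances a drift $|e|^\gamma$, appears for the repelling drift
in \cite{delarue14}.

In this paper, Theorem 7 of \cite{slw} is replaced by sharp results under weaker
assumptions on the uncertainty, for the class of laws defined in
Section~\ref{sec.ers}. For nondecreasing laws and any modulus of continuity of the
integrated input, we find the worst input and the exact worst-case settling time
(Lemma~\ref{lem.rev}, Theorem~\ref{thm.exact}). In the original bounded setting,
the exact radius shows that the radii stated in \cite{slw} are too small for small
$\varepsilon$ (Corollary~\ref{cor.bdd}). The main results are
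Theorems~\ref{thm.env} and~\ref{thm.white}. For small smoothing and noise, they
give matching upper and lower bounds on the error at the undisturbed settling
time, for every modulus and for white noise. To our knowledge, these bounds and
the critical exponents that they reveal are new. Theorem~\ref{thm.ts} extends the
settling time formulas of \cite{slw} to all exponents, and
Theorem~\ref{thm.sat} identifies, for nondecreasing laws, the best compensation of
a given constant amplitude and gain.

\section{TZNNs as error recurrence systems with rough inputs}\label{sec.ers}

Consider a time-variant quadratic program with a positive definite Hessian and
independent equality constraints. Its optimality condition is a linear equation
$M(t)\mathbf z=\mathbf u(t)$ with $M(t)$ invertible. For
$\mathbf e=M\mathbf z-\mathbf u$, the model
\[
M\dot{\mathbf z}=-\dot M\mathbf z+\dot{\mathbf u}
+\mathbf r(\mathbf e)+\mathbf s(\mathbf e)+\mathbf w
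\]
gives the ERS $\dot{\mathbf e}=\mathbf r+\mathbf s+\mathbf w$. The rectifying
action $\mathbf r$ and the compensation $\mathbf s$ act componentwise, and a bound
$y$ on all components gives
$\|\mathbf z-\mathbf z^*\|_\infty\le\|M^{-1}\|_\infty y$. We therefore study one
component, write $r=-\phi(e)$, and add an input $W$:
\begin{equation}\label{ers}
e(t)=e_0+\int_0^t\bigl(-\phi(e)+s+w\bigr)\,d\xi+W(t),\qquad
s=-\frac{\varpi^2e}{\varpi|e|+\varepsilon},\qquad |w|\le\varpi .
\end{equation}
Here $\varepsilon>0$, the bound $\varpi=\varpi(e,t)$ lies in $(0,\bar\varpi]$ for
a fixed $\bar\varpi<\infty$, and $W$ is continuous with $W(0)=0$. A
\emph{trajectory} is a continuous solution of \eqref{ers} for some measurable
$\varpi$ and $w$ within these bounds. The system of \cite[Theorem 7]{slw} has
$W=0$.

An \emph{envelope} is a continuous, nondecreasing, subadditive function $\omega$
on $[0,\infty)$ with $\omega(0)=0$. We say that $W$ has envelope $\omega$ if
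$|W(t)-W(\xi)|\le\omega(|t-\xi|)$ for all $t,\xi$. A disturbance that exceeds
$\varpi$ by at most $\sigma$ gives $\omega(u)=\sigma u$. An input of $L^q$ norm
$\sigma$, $q>1$, gives $\sigma u^{1-1/q}$. Differentiating a uniformly continuous
data error gives the modulus of continuity of that error.

Throughout, $\phi$ is odd and continuous, and is positive and locally Lipschitz on
$(0,\infty)$. For some $0<\gamma<1$ and $c_0,\kappa_0,\Gamma>0$, it satisfies, for
$y>0$,
\begin{equation}\label{law}
\phi(y)\ge c_0y^\gamma,\quad \lim_{y\downarrow0}\frac{\phi(y)}{y^\gamma}=\kappa_0,
\quad |y\phi'(y)|\le\Gamma\phi(y)\ \text{a.e.},\quad
T:=\int_0^\infty\frac{dy}{\phi(y)}<\infty .
\end{equation}
One example is the double-power law with a linear term,
\begin{equation}\label{three}
\phi(y)=\rho y+\kappa_1y^{\gamma_1}+\kappa_2y^{\gamma_2},\qquad
\rho\ge0,\quad\kappa_1,\kappa_2>0,\quad0<\gamma_1<1<\gamma_2,
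\end{equation}
with $\gamma=\gamma_1$. The power-exponential laws
$\phi=\rho x+\kappa x^{\gamma(x)}$, $x=y/e^*$, of \cite{slw} are also covered when
$\gamma(0)>0$. For them, $(\gamma(x)-\gamma(0))\ln x\to0$ at the origin,
$\gamma(x)+x\gamma'(x)\ln x$ is bounded, and $\gamma(\infty)>1$. The law
\eqref{three} and the two-phase law of \cite{slw} are nondecreasing, while the
other power-exponential laws need not be.

Let $\tau(y)=\int_0^ydx/\phi(x)$ for $y\ge0$, extended as an odd function. The
undisturbed settling time is $t_s(e_0)=\tau(|e_0|)<T$. We address two problems.

\medskip\noindent{\bf Worst-Case Problem (WCP)}

For a given radius, find the least time after which every trajectory lies within
that radius.

\medskip\noindent{\bf Deadline Problem (DP)}

Find the largest error that can occur at times $t\ge t_s(e_0)$.
\medskip

Put $p=1/(1-\gamma)>1$. Positive constants $c,C$ depend only on $\phi$, and on the
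H\"older exponent where one appears. We write $A\asymp B$ for $cB\le A\le CB$. The
first two conditions in \eqref{law} give
\begin{equation}\label{scale}
\begin{aligned}
y&\ge c\,\tau(y)^p,&\phi(y)&\ge c\,\tau(y)^{p-1}&&(y>0),\\
y&\le C\tau(y)^p,&\phi(y)&\le C\tau(y)^{p-1}&&(0<y\le1).
\end{aligned}
\end{equation}
The third gives, for $v>0$ and $|d|\le v/2$,
\begin{equation}\label{pert}
\left|\frac{\phi(v-d)}{\phi(v)}-1\right|\le\frac{C|d|}{v},\qquad
|\tau(v-d)-\tau(v)|\le\frac{C|d|}{\phi(v)} .
\end{equation}
For $e\ne0$ we have
\begin{equation}\label{drift}
(s+w)\sgn e\le\frac{\varpi\varepsilon}{\varpi|e|+\varepsilon}\le g(|e|),\qquad
g(y):=\frac{\varepsilon}{y+\varepsilon/\bar\varpi}\le\frac\varepsilon y .
\end{equation}
In particular, no trajectory escapes in finite time. Set $\Phi=\phi-g$ on
$[0,\infty)$, and $\Phi(y)=\Phi(0)=-\bar\varpi$ for $y<0$.

For $a\ge0$ and a nondecreasing $W$, consider
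\begin{equation}\label{push}
\bar e(\xi)=a-\int_0^\xi\Phi(\bar e)+W(\xi).
\end{equation}
A solution exists by Peano's theorem applied to $\bar e-W$. It is positive for
$\xi>0$, since it increases strictly wherever $\Phi(\bar e)<0$. It is thus a
trajectory with $w=\varpi=\bar\varpi$, and we call it a \emph{pushed trajectory}.
For a fixed $t$, the \emph{reversed envelope} is
\[
W^t(\xi)=\omega(t)-\omega\bigl((t-\xi)_+\bigr).
\]
It is nondecreasing, and has envelope $\omega$ by subadditivity.

The analysis rests on two technical lemmas, one for each problem.

\begin{lemma}\label{lem.rev}
Let $\phi$ be nondecreasing. Among all trajectories with $|e_0|\le a$ and input of
envelope $\omega$, the largest value of $|e(t)|$ is attained by the pushed
trajectory $\bar e$ with initial value $a$ and input $W^t$.
\end{lemma}

\Proof By symmetry it suffices to exclude $e(t)>\bar e(t)$. In that case, let
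$t_0<t$ be the last instant with $e(t_0)\le\bar e(t_0)$. On $(t_0,t]$ we have
$e>\bar e>0$, so the integrand in \eqref{ers} is at most
$-\Phi(e)\le-\Phi(\bar e)$. Also
$W(t)-W(t_0)\le\omega(t-t_0)=W^t(t)-W^t(t_0)$. Hence
$e(t)-\bar e(t)\le e(t_0)-\bar e(t_0)\le0$, a contradiction. \QED

\begin{lemma}\label{lem.path}
There is $\delta>0$, depending only on $\phi$, with the following property. Given
a trajectory and $t\ge0$, put $D(u)=W(t)-W(t-u)$ and $U=\min\{t,T\}$. If $h>0$
satisfies
\begin{equation}\label{small}
\varepsilon h^{2-2p}+\max_{0\le u\le U}\frac{|D(u)|}{(h+u)^{p-1}}
+\int_0^U\frac{|D(u)|}{(h+u)^p}\,du\le\delta h,
\end{equation}
then $\tau(|e(t)|)\le(t_s(e_0)-t)_++2h$.
\end{lemma}

\Proof By symmetry we may assume $\tau(e(t))>2h$. Put $z(u)=e(t-u)$ and $v=z+D$.
Then $v$ is absolutely continuous, $v(0)=e(t)$, and by \eqref{drift},
$v'\ge\phi(z)-\varepsilon/z$ almost everywhere on $\{z>0\}$.

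Let $[0,u_1]$ be the largest initial subinterval of $[0,U]$ on which
$\tau(v(u))\ge h+u$. There $v\ge c(h+u)^p$ by \eqref{scale}, and
$|D|\le\delta(h+u)^p\le v/2$ for small $\delta$. By \eqref{scale} and
\eqref{pert},
\[
\frac{d}{du}\tau(v)\ge1-\frac{C|D(u)|}{(h+u)^p}-\frac{C\varepsilon}{(h+u)^{2p-1}} .
\]
Integrating and using \eqref{small} gives, for small $\delta$,
\[
\tau(v(u))\ge\tau(e(t))+u-h/2>h+u\qquad(0\le u\le u_1).
\]
Hence $u_1=U$. Since $\tau<T$, this forces $U<T$, so $U=t$ and $z(U)=e_0$. By
\eqref{scale}, \eqref{pert} and \eqref{small},
\[
\tau(v(t))-\tau(e_0)\le C|D(t)|(h+t)^{1-p}\le h/2 .
\]
Thus $\tau(e(t))\le\tau(e_0)-t+h$. \QED

Lemma~\ref{lem.path} measures the error by the time that the undisturbed law would
need to remove it. It applies to each input separately and does not require
monotonicity of $\phi$.

\section{ERS settling time using power laws}

We first evaluate the deadline for the law \eqref{three}. Put
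\[
d=\gamma_2-\gamma_1,\quad\theta=\frac{1-\gamma_1}{d},\quad
\bar\kappa=\kappa_1^{1-\theta}\kappa_2^\theta,\quad
A=\theta^\theta(1-\theta)^{1-\theta},\quad q=\frac{\rho A}{\bar\kappa+\rho A}<1,
\]
and let $B_x(a,b)=\int_0^x\xi^{a-1}(1-\xi)^{b-1}d\xi$.

\begin{theorem}\label{thm.ts}
For the law \eqref{three}, the following hold.

i) With $x=\kappa_2y^d/(\kappa_1+\kappa_2y^d)$,
\[
\tau(y)=(1-q)\sum_{k=0}^\infty q^kb_k,\qquad
b_k=\frac1{d\bar\kappa}\sum_{j=0}^k\binom kj(-A)^{-j}
B_x\bigl((j+1)\theta,(j+1)(1-\theta)\bigr).
\]
The remainder after $n$ terms lies in $[0,q^nb_n]$, and $b_n\le b_0$. Setting
$x=1$ gives the least upper bound $T$.

ii) The function $\tau$ is elementary on $(0,\infty)$ if and only if $\theta$ is
rational.
\end{theorem}

\Proof i) Let $a(\xi)=\xi^\theta(1-\xi)^{1-\theta}$, whose maximum on $[0,1]$ is
$A$. The change of variable from $y$ to $x$ gives
\[
\tau(y)=\frac1d\int_0^x\frac{a}{\bar\kappa+\rho a}\,\frac{d\xi}{\xi(1-\xi)},\qquad
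\frac1{\bar\kappa+\rho a}=\frac{1-q}{\bar\kappa}\sum_{k\ge0}q^k\Bigl(1-\frac aA\Bigr)^k .
\]
The terms are nonnegative and can be integrated one by one. By the binomial
theorem, $b_k=(d\bar\kappa)^{-1}\int_0^xa(1-a/A)^k\,d\xi/(\xi(1-\xi))$. These
numbers are nonnegative and nonincreasing in $k$, which bounds the remainder.

ii) If $\theta=k/l$ with integers $k,l$, the variable $y^{d/l}$ makes the integrand
rational. Let $\theta$ be irrational. Then $X=\kappa_1y^{-\theta d}$ and
$Y=\kappa_2y^{(1-\theta)d}$ are algebraically independent, because distinct
monomials in them are distinct powers of $y$. The field $\mathbb C(X,Y)$ is closed
under the derivation $\partial$ with respect to $\ln y$, and $\partial\tau=1/P$
with $P=\rho+X+Y$.

Suppose that $\tau$ is elementary. It is then elementary over this field, as $y$
is. Liouville's theorem \cite{rosenlicht72} states that an element with an
elementary antiderivative has the form
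\[
\frac1P=\partial f_0+\sum_j\lambda_j\frac{\partial f_j}{f_j},\qquad
f_j\in\mathbb C(X,Y),\quad\lambda_j\in\mathbb C .
\]
By factoring, we may take the $f_j$, $j\ge1$, to be pairwise nonproportional
irreducible polynomials. The polynomial $P$ is irreducible, and
\[
\partial P\equiv-d\,\bigl(X+(1-\theta)\rho\bigr)\not\equiv0\pmod P .
\]
A pole of $f_0$ along $P$ would therefore give $\partial f_0$ a pole of order at
least two, which no other term can cancel. So there is no such pole, and comparing
the simple poles gives $1\equiv\lambda\,\partial P\pmod P$ for a constant
$\lambda$. This is impossible, since $\partial P$ is not constant modulo $P$. \QED

The bound $b_0$ at $x=1$ is the two-power value of \cite{aldana19,hu22}, and the
closed form in \cite[Theorem 3]{slw} is the case $\theta=1/2$. Gamma-function
series for trinomial integrals are classical; the arrangement in i) converges for
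all gains. Part ii) is an analogue of Chebyshev's criterion for binomial
integrals.

\section{ERS analysis using reversed envelopes}

For $y>0$, let $\mathcal T(y)\in(0,\infty]$ be the escape time of a maximal
solution of the scalar equation
\begin{equation}\label{back}
v'(u)=\Phi\bigl(v(u)-\omega(u)\bigr),\qquad v(0)=y .
\end{equation}
Since $\Phi$ is bounded below, $v$ can escape only to $+\infty$. Write
$\omega^*(a)=\sup_{u\ge0}(\omega(u)-au)$. The next theorem solves the WCP.

\begin{theorem}\label{thm.exact}
Let $\phi$ be nondecreasing and let $\omega$ be any envelope.

i) The bound $|e(t)|\le y$ holds for all initial errors and all trajectories with
input of envelope $\omega$ if and only if $t\ge\mathcal T(y)$.

ii) The limiting radius $R=\inf\{y:\mathcal T(y)<\infty\}$ is finite, and
\begin{equation}\label{K}
R\le\inf_{y:\ \Phi(y)>0}\bigl\{y+\omega^*(\Phi(y))\bigr\}\le2R .
\end{equation}
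\end{theorem}

\Proof i) The function $z=v-\omega$ satisfies
$z(u)=y-\omega(u)+\int_0^u\Phi(z)$. For $\bar e$ as in Lemma~\ref{lem.rev}, the
function $\bar z(u)=\bar e(t-u)$ satisfies the same equation with $\bar e(t)$ in
place of $y$. Thus $(\bar z-z)'=\Phi(\bar z)-\Phi(z)$. If $\bar e(t)>y$, then
$z<\bar z$ as long as both exist, so $t<\mathcal T(y)$. With Lemma~\ref{lem.rev},
this proves sufficiency.

Conversely, let $t<\mathcal T(y)$ and take $a>\max\{z(t),0\}$. Then $\bar z>0$ on
$[0,t]$ and $\bar z(t)>z(t)$. Since $\Phi$ is locally Lipschitz on $(0,\infty)$,
the two solutions cannot meet. Hence $\bar e(t)=\bar z(0)>y$.

ii) Note that $\Phi$ increases strictly to infinity on $[0,\infty)$. Let
$\Phi(y)>0$ and start \eqref{back} from $v(0)>y+\omega^*(\Phi(y))$. The function
$\zeta=v-\omega^*(\Phi(y))-\Phi(y)u$ satisfies $\zeta\le v-\omega$, so
$\zeta'\ge\Phi(\zeta)-\Phi(y)$, and $\zeta(0)>y$. It escapes by the time
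$\int_{\zeta(0)}^\infty dx/(\Phi(x)-\Phi(y))$, which is finite because
$T<\infty$. This gives the first inequality. The infimum is finite, since
$\omega(u)\le\omega(1)(1+u)$.

Now let $y>R$. By i), $t_0=\mathcal T(y)$ is finite. A pushed trajectory with input
$\omega((\xi-t_0)_+)$ stays in $[0,y]$ after $t_0$. Therefore
$y\ge\bar e(t_0+u)\ge\omega(u)-\Phi(y)u$ for all $u$, that is,
$\omega^*(\Phi(y))\le y$. This forces $\Phi(y)\ge0$ for every $y>R$, and then
$\Phi(y)>0$ by strict monotonicity. The infimum in \eqref{K} is thus at most $2y$.
Let $y\downarrow R$. \QED

For $W=0$, the escape time is a quadrature. In this case ordinary scalar
comparison suffices, and monotonicity is not needed.

\begin{corollary}\label{cor.bdd}
Let $W=0$, and let $R_\varepsilon$ be the largest zero of $\Phi$. For
$|e_0|>y>R_\varepsilon$, the worst-case time to enter $[-y,y]$ is
$\int_y^{|e_0|}dx/\Phi(x)$, and this interval is invariant. No radius below
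$R_\varepsilon$ can be guaranteed, and
\[
R_\varepsilon\sim(\varepsilon/\kappa_0)^{1/(1+\gamma)}\qquad(\varepsilon\to0).
\]
\end{corollary}

\Proof By \eqref{drift}, $\frac d{dt}|e|\le-\Phi(|e|)$ when $e\ne0$, with equality
for $\varpi=\bar\varpi$ and $w=\bar\varpi\sgn e$. Also $\Phi>0$ above
$R_\varepsilon$, and $e\equiv R_\varepsilon$ is a trajectory. The equation
$\Phi(R_\varepsilon)=0$ reads
$R_\varepsilon\phi(R_\varepsilon)=\varepsilon(1-\phi(R_\varepsilon)/\bar\varpi)$.
Hence $c_0R_\varepsilon^{1+\gamma}\le\varepsilon$, so $R_\varepsilon\to0$ and
$\kappa_0R_\varepsilon^{1+\gamma}\sim\varepsilon$. \QED

The three radii stated in \cite[Theorem 7]{slw} are $O(\varepsilon^{1/\gamma})$,
so they cannot hold for small $\varepsilon$. The proof there passes from $V=e^2$
to $\sqrt V$ without dividing the term $2\varepsilon$ by $2\sqrt V$. For example,
take \eqref{three} with $\rho=\kappa_1=\kappa_2=\varpi=1$, $\gamma_1=1/2$,
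$\gamma_2=2$ and $\varepsilon=10^{-3}$. With the gains divided equally, the stated
radius is $1.6\times10^{-5}$. However, $\phi(0.008)<0.1<g(0.008)$, so
$R_\varepsilon>0.008$.

\section{ERS accuracy at the undisturbed settling time}

We turn to the DP. The upper bounds of this section use only
$g(y)\le\varepsilon/y$, so they also hold when $\varpi(e,t)$ is unbounded.

\subsection{Bounded disturbances}

For \eqref{three} and the two-phase law, the gains need not be divided.

\begin{theorem}\label{thm.bdd}
Let $W=0$ and let $\phi(y)/y^\gamma$ be nondecreasing. Put
$\Lambda=(1+\gamma)/(2\gamma)$. For every $\varepsilon>0$, every trajectory
satisfies
\[
|e(t)|\,\phi(|e(t)|)\le\Lambda\varepsilon\qquad\text{for all }t\ge t_s(e_0).
\]
\end{theorem}

\Proof Define $y$ by $y\phi(y)=\Lambda\varepsilon$. For $x\ge y$ we have
$\varepsilon/x\le\phi(x)/\Lambda$ and $\phi(x)\ge\phi(y)(x/y)^\gamma$. Since
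$\Lambda>1$, the interval $[-y,y]$ is invariant. Moreover,
\[
\int_y^\infty\Bigl(\frac1{\phi(x)-\varepsilon/x}-\frac1{\phi(x)}\Bigr)dx
\le\frac{\Lambda\varepsilon}{\Lambda-1}\int_y^\infty\frac{dx}{x\phi(x)^2}
\le\frac{y}{(1-\gamma)\phi(y)}\le\tau(y).
\]
The last step uses $\phi(x)\le\phi(y)(x/y)^\gamma$ for $x\le y$. From $|e_0|>y$,
the entry time is therefore at most
$(\tau(|e_0|)-\tau(y))+\tau(y)=t_s(e_0)$. \QED

For \eqref{three}, this gives
\[
|e(t)|\le\min\left\{\Bigl(\frac{\Lambda\varepsilon}{\rho}\Bigr)^{\frac12},
\Bigl(\frac{\Lambda\varepsilon}{\kappa_1}\Bigr)^{\frac1{1+\gamma_1}},
\Bigl(\frac{\Lambda\varepsilon}{\kappa_2}\Bigr)^{\frac1{1+\gamma_2}}\right\}
\]
from the time in Theorem~\ref{thm.ts} on. As $\varepsilon\to0$, the ratio of this
radius to $R_\varepsilon$ tends to $\Lambda^{1/(1+\gamma_1)}$, which is about
$1.31$ for $\gamma_1=1/2$.

\subsection{Inputs with an envelope}

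Let $\mathcal D$ be the supremum of $|e(t)|$ over all initial errors, all
trajectories with input of envelope $\omega$, and all $t\ge t_s(e_0)$. Put
\[
J(h)=\int_0^T\frac{\omega(u)}{(h+u)^p}\,du .
\]
If $\omega\ne0$, then $J$ is positive and decreasing, and we let $h_\omega$ be the
positive root of $J(h)=h$. If $\omega=0$, put $h_\omega=0$.

\begin{theorem}\label{thm.env}
Let $\phi$ be any law of Section~\ref{sec.ers}. For all $\varepsilon$ and $\omega$
with $\varepsilon+\omega(T)$ below a threshold depending only on $\phi$ and
$\bar\varpi$,
\[
\mathcal D\asymp\varepsilon^{1/(1+\gamma)}+h_\omega^{\,p}.
\]
The constants do not depend on $\omega$.
\end{theorem}

\Proof Since $J(h)\le\omega(T)h^{1-p}/(p-1)$, we have
$h_\omega^p\le\omega(T)/(p-1)$. So $h_\omega$ is small.

\emph{Upper bound.} Let $h,u\le T$. The interval $[u/2,\,u/2+(h+u)/4]$ lies in
$[0,T]$. At its points $x$ we have $\omega(x)\ge\omega(u)/2$ and
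$h+x\le2(h+u)$. Therefore
\[
\omega(u)(h+u)^{1-p}\le2^{p+3}J(h).
\]
Take $h=K(\varepsilon^{1/(2p-1)}+h_\omega)$ with $K\ge1$. Then $J(h)\le h/K$ and
$\varepsilon h^{2-2p}\le h/K$. Fix $K$ with $(2+2^{p+3})/K\le\delta$, and choose
the threshold so that $2h\le\tau(1)$. Now \eqref{small} holds, and
Lemma~\ref{lem.path} and \eqref{scale} give $|e(t)|\le Ch^p$ for $t\ge t_s(e_0)$.
It remains to note that $p/(2p-1)=1/(1+\gamma)$.

\emph{Lower bound.} Corollary~\ref{cor.bdd} gives
$\mathcal D\ge R_\varepsilon\ge c\varepsilon^{1/(1+\gamma)}$. Let $\omega\ne0$, put
$t=\tau(1)/2$, and take the pushed trajectory with $a=\tau^{-1}(t)$ and input
$W^t$. It is positive, continuous and of bounded variation, so the chain rule gives
\begin{equation}\label{chain}
d\tau(\bar e)\ge-d\xi+\frac{dW^t}{\phi(\bar e)} .
\end{equation}
Put $h=\tau(\bar e(t))$. Since $t=t_s(a)$, we have $\mathcal D\ge ch^p$. It
suffices to show $h\ge ch_\omega$, and we may assume $h\le h_\omega\le t$.

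Integrating \eqref{chain} over $[t-u,t]$ gives
$\tau(\bar e(t-u))\le h+u\le\tau(1)$. Hence
$\phi(\bar e(t-u))\le C(h+u)^{p-1}$. Integrating \eqref{chain} over $[0,t]$, and
then by parts, gives
\[
h\ge c\int_0^t\frac{d\omega(u)}{(h+u)^{p-1}}
\ge c\int_0^t\frac{\omega(u)}{(h+u)^p}\,du\ge cJ(h).
\]
In the last step we rescaled $u$ by $k=T/t$, using
$\omega(ku)\le\lceil k\rceil\omega(u)$ and $h+ku\ge h+u$. Finally,
$J(h)\ge J(h_\omega)=h_\omega$. \QED

The lower bound persists if only times $t\ge T$ are counted. Indeed, $\Phi<\phi$,
so a pushed trajectory with $W=0$ and a large initial value reaches $a$ later than
$T-\tau(a)$. The construction can be started at that instant.

\begin{corollary}\label{cor.holder}
Let $\omega(u)=\sigma u^H$ with $0<H\le1$, and put $\gamma_H=H/(1+H)$. For small
$\varepsilon,\sigma>0$,
\[
\mathcal D\asymp\varepsilon^{1/(1+\gamma)}+
\begin{cases}
\sigma^{1/(1-H+H\gamma)},&\gamma>\gamma_H,\\
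\bigl(\sigma\ln(1/\sigma)\bigr)^{1+H},&\gamma=\gamma_H,\\
\sigma^{1/(1-\gamma)},&\gamma<\gamma_H .
\end{cases}
\]
If $\phi$ is nondecreasing, then
$R\asymp\varepsilon^{1/(1+\gamma)}+\sigma^{1/(1-H+H\gamma)}$ for every $\gamma$.
In that case $\mathcal D/R$ stays bounded as $(\varepsilon,\sigma)\to0$ if and only
if $\gamma>\gamma_H$.
\end{corollary}

\Proof The three cases are $p>1+H$, $p=1+H$ and $p<1+H$. For small $h$, the order
of $J(h)$ is respectively $\sigma h^{1+H-p}$, $\sigma\ln(1/h)$ and $\sigma$.
Solving $J(h)=h$ gives the first claim.

For the second we use \eqref{K}. For $y\le1$, the condition $\Phi(y)>0$ requires
$y>R_\varepsilon$, we have $\Phi(y)\le Cy^\gamma$, and $\Phi(y)\ge cy^\gamma$ once
$y\ge C\varepsilon^{1/(1+\gamma)}$. If $H<1$, then
$\omega^*(a)\asymp(\sigma a^{-H})^{1/(1-H)}$, and the two terms in \eqref{K}
balance at $y^{1-H+H\gamma}\asymp\sigma$. If $H=1$, then $\omega^*(a)$ is zero for
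$a\ge\sigma$ and infinite otherwise, with the same outcome. The last claim follows
by comparing the orders. \QED

The power of $\sigma$ at the deadline is largest for $\gamma=\gamma_H$, which gives
a rule for choosing the exponent. The proofs also apply, with $\varepsilon=0$,
$g=0$ and $H=1$, to the inequality $\dot V\le-\phi(V)+\sigma$ that underlies
practical fixed-time stability. It guarantees $V=O(\sigma^{1/\gamma})$ at the
undisturbed settling time exactly when $\gamma>1/2$.

\subsection{White noise}

Let $W(t)=\int_0^t\sigma_\xi\,dB_\xi$, where $B$ is a Brownian motion and
$|\sigma_t|\le\sigma$. The processes $\sigma_t$, $\varpi$, $w$ and $e$ are
progressively measurable, and $e_0$ is deterministic. Thus both the disturbance
and the noise intensity may react to the error. Define $h_\sigma$ by
\[
h_\sigma^{\,p}=
\begin{cases}
\sigma^{2/(1+\gamma)},&\gamma>1/3,\\
\sigma^{3/2}\bigl(\ln(1/\sigma)\bigr)^{3/4},&\gamma=1/3,\\
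\sigma^{1/(1-\gamma)},&\gamma<1/3 .
\end{cases}
\]

\begin{theorem}\label{thm.white}
Let $\phi$ be any law of Section~\ref{sec.ers}. There is $K$, depending only on
$\phi$, such that the following hold for all small $\varepsilon,\sigma>0$.

i) Put $h=K(\varepsilon^{1/(2p-1)}+h_\sigma)$. For every trajectory and each
$t\ge t_s(e_0)$, we have $\mathbb E\exp(\tau(|e(t)|)/h)\le C$. In particular,
\[
\mathbb P\Bigl(|e(t)|>C\lambda^p\bigl(\varepsilon^{1/(1+\gamma)}+h_\sigma^p\bigr)\Bigr)
\le C\exp(-\lambda),\qquad0<\lambda\le\tau(1)/h .
\]

ii) For $\sigma_t\equiv\sigma$, $w=-s$ and $t=\tau(e_0)=\tau(1)/2$, we have
$\mathbb P(|e(t)|\ge c\,h_\sigma^p)\ge c$.
\end{theorem}

\Proof The three cases are $p>3/2$, $p=3/2$ and $p<3/2$, in which $h_\sigma$ equals
$\sigma^{2/(2p-1)}$, $\sigma\sqrt{\ln(1/\sigma)}$ and $\sigma$. In each of them,
for small $\sigma$,
\begin{equation}\label{hs}
\sigma^2\le h_\sigma^{2p-1},\qquad
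\sigma^2\int_{h_\sigma}^ax^{2-2p}dx\asymp h_\sigma^2\qquad(\tau(1)/2\le a\le T).
\end{equation}
It\^o's formula holds for $C^1$ functions with a locally Lipschitz derivative, by
the It\^o--Tanaka and occupation time formulas \cite[Section VI.1]{revuz99}. So,
away from $e=0$, the process $X=\tau(|e|)$ satisfies
\[
dX=(-1+\beta)\,dt+m\,dB,\qquad m=\frac{\sigma_t\sgn e}{\phi(|e|)},\qquad
\beta=\frac{(s+w)\sgn e}{\phi(|e|)}-\frac{m^2}2\phi'(|e|).
\]
By \eqref{law}, \eqref{scale} and \eqref{drift}, we have
$m^2\le C\sigma^2X^{2-2p}$ and $\beta\le C(\varepsilon+\sigma^2)X^{1-2p}$.

i) Choose $C_1$ so that the decreasing function
\[
\eta(x)=C_1\bigl((\varepsilon+\sigma^2)x^{1-2p}+\sigma^2h^{-1}x^{2-2p}\bigr)
\]
satisfies $2\beta_++2m^2/h\le\eta(X)$. By \eqref{hs}, a large fixed $K$ ensures
$\eta(h)\le1$ and $\int_h^T\eta\le h$. For $X\ge h$, put
\[
Z=\frac1h\int_h^X(1+\eta(x))\,dx,\qquad\text{so that}\qquad
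\frac Xh-1\le Z\le\frac Xh .
\]
On $\{X>h\}$, the drift $\mu$ and the diffusion coefficient $\nu$ of $Z$ satisfy
\[
\mu\le\frac{-1-\eta+2\beta_+}{h},\qquad\nu^2\le\frac{4m^2}{h^2}\le\frac2h,\qquad
\mu+\frac{\nu^2}2\le-\frac1h .
\]
Fix a nondecreasing $C^2$ function $Q$ that vanishes on $(-\infty,1]$ and equals
$\exp$ on $[2,\infty)$. Let $F=Q(Z)$ for $X\ge h$, and $F=0$ otherwise. As a
function of $e$, $F$ is bounded and vanishes near zero. Its drift is at most
$-F/h$ when $Z\ge2$ and at most $C/h$ elsewhere, hence at most $(C-F)/h$
everywhere.

Thus $\exp(t/h)(F-C)$ is a local supermartingale, bounded on bounded intervals, and
$\mathbb EF(t)\le C+\exp(-t/h)F(0)$. Since $F\le C\exp(X/h)$ and
$\exp(X/h)\le C(1+F)$, the moment bound follows for $t\ge X(0)$. Markov's
inequality and \eqref{scale} give the tail bound.

ii) In this part put $h=h_\sigma$. Let $S$ be the first time $\xi\le t$ at which
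$X\le\frac12\max\{h,t-\xi\}$ or $X\ge\tau(1)$, with $S=t$ if there is none. Up to
$S$, \eqref{law} and \eqref{scale} give $m^2\asymp\sigma^2X^{2-2p}$ and
$|\phi'|\le C/X$. Since $s+w=0$, we get $|\beta|\le C_2m^2/h$. By \eqref{hs},
$q(\xi)=\int_0^\xi m^2$ satisfies
\[
q(S)\le C\sigma^2\int_0^t\max\{h,u\}^{2-2p}du\le C_3h^2 .
\]
By the Dambis--Dubins--Schwarz theorem \cite[Section V.1]{revuz99}, there is a
Brownian motion $\tilde B$ on an extended space with
$\int_0^\xi m\,dB=\tilde B(q(\xi))$ for $\xi\le S$. For a constant $L\ge2C_2$ to be
fixed, consider the event
\[
|\tilde B(x)-Lx/h|\le h/4\qquad\text{for all }0\le x\le C_3h^2 .
\]
Its probability is positive and, by scaling, independent of $h$. On this event,
with $N=Lq/h$,
\begin{equation}\label{tube}
t-\xi+\frac{N(\xi)}2-\frac h4\le X(\xi)\le t-\xi+\frac{3N(\xi)}2+\frac h4
\qquad(\xi\le S).
\end{equation}
Since $N\le LC_3h$, the level $\tau(1)=2t$ is not reached when $\sigma$ is small.
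The left inequality then shows that $S>t-h$.

Suppose that $N(t-h)\le3h$. Then \eqref{tube} gives $X(t-u)\le6u$ for
$h\le u\le t$. By \eqref{hs}, $q(t-h)\ge c_4h^2$, where $c_4$ does not depend on
$L$. This is a contradiction if we fix $L>3/c_4$. Hence $N>3h$ on $[t-h,S]$, where
\eqref{tube} gives $X>h$. Consequently $S=t$ and $X(t)>h$, and \eqref{scale}
completes the proof. \QED

Both terms of the radius in i) are necessary, the first by
Corollary~\ref{cor.bdd} with $\sigma_t=0$, and the second by ii). Under white
noise, the power of $\sigma$ at the deadline is therefore largest for
$\gamma=1/3$. A union bound extends i) to all components of a network, whatever
the correlation of their noises.

\section{ERS redesign: The best compensation of a given amplitude and gain}

It is natural to ask whether another smoothing attains the radius stated in
\cite{slw}. Let $\varpi$ be constant. The compensation in \eqref{ers} satisfies
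\begin{equation}\label{budget}
|s|\le\min\{\varpi,\ \varpi^2|e|/\varepsilon\}.
\end{equation}
The largest restoring action within this bound is the classical boundary-layer law
\cite{slotine83},
\[
s^*=-\min\{\varpi,\ \varpi^2|e|/\varepsilon\}\sgn e .
\]

\begin{theorem}\label{thm.sat}
Let $\phi$ be nondecreasing and $\varpi$ constant. Among all compensations
satisfying \eqref{budget}, including dynamic and anticipating ones, $s^*$ minimizes
the worst-case value of $|e(t)|$ for every $t$, $e_0$ and envelope $\omega$. For
$W=0$, it gives $|e(t)|\le\varepsilon/\varpi$ for $t\ge t_s(e_0)$, and no
compensation in this class guarantees a radius below
$(1-o(1))\varepsilon/\varpi$ as $\varepsilon\to0$.
\end{theorem}

\Proof Assume $e_0\ge0$. With $s^*$, the function $g$ is replaced by
$g^*(y)=\varpi(1-\varpi y/\varepsilon)_+$. The proof of Lemma~\ref{lem.rev} applies
to $\Phi^*=\phi-g^*$, so the worst case is $\bar e(t)$, where $\bar e$ solves
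\eqref{push} with $\Phi^*$, $a=e_0$ and input $W^t$.

Apply $w=\varpi$ and $W=W^t$ to any compensation satisfying \eqref{budget}. The
drift is positive for $e<0$, so $e$ stays nonnegative, and then the drift is at
least $-\Phi^*(e)$. Thus $e-\bar e$ is nondecreasing wherever it is negative, which
gives $e\ge\bar e$.

For $W=0$, the upper bound holds because $g^*$ vanishes beyond
$\varepsilon/\varpi$. For the lower bound, start at the zero $R^*$ of $\Phi^*$, so
that $e\ge R^*$ at all times. We have $R^*<\varepsilon/\varpi$ and
$\varpi R^*/\varepsilon=1-\phi(R^*)/\varpi\to1$. \QED

With the same amplitude and gain, the radius can thus be reduced from order
$\varepsilon^{1/(1+\gamma)}$ to order $\varepsilon$, but not to order
$\varepsilon^{1/\gamma}$.

\section{Conclusion}

We have determined the worst-case behaviour of componentwise ERSs with smoothed
signum compensation. For nondecreasing laws, the worst input is the reversed
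envelope, and the settling time is the escape time of one scalar equation. For all
the laws considered, and for small smoothing and noise, the error at the
undisturbed settling time is known up to constant factors. Its critical exponent is
$H/(1+H)$ for H\"older envelopes and $1/3$ for white noise. The exact worst-case
response of nonmonotone laws to rough inputs is not determined here, and neither
are the best constants in Theorems~\ref{thm.env} and~\ref{thm.white}.

\end{document}
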